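# Monotone approach of Dunkl processes to the strong-coupling limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dunkl processes and Dunkl's intertwining operator $V_\beta$ depend on a coupling parameter $\beta$, and their behavior as $\beta\to\infty$ has been studied in several scalings. We ask whether the dependence on $\beta$ is monotone. We consider an arbitrary reduced root system, positive multiplicities proportional to $\beta$, and real arguments. First, we show that for every convex $f$ the average of $V_\beta f$ over an orbit of the reflection group is non-increasing in $\beta$. In particular, so is the generalized Bessel function $J_\beta(x,y)$. Second, we show that $J_\beta(\beta x,y)^{1/\beta}$ is non-decreasing, and that it becomes non-increasing when $J_\beta$ is divided by a normalized partition function of the steady state. This compares any two couplings, uniformly in $x$ and $y$ and with optimal constants. For the orthogonal and unitary spherical integrals of real symmetric $N\times N$ matrices, it gives
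$$I_O(A,B)^2\le I_U(2A,B)\le \pi^{(N-1)/2}\,\Gamma\big(\tfrac{N+1}{2}\big)\,I_O(A,B)^2 .$$
Third, for compactly supported initial distributions, we show that the $\chi^2$ distance from the scaled process to its steady state is completely monotone in $\beta$. We also find the exact order of decay of $V_\beta p$ for every homogeneous polynomial $p$.

## I. Introduction

Replacing the partial derivatives in the heat equation by Dunkl operators [1] turns Brownian motion into a Dunkl process [2]. Such a process diffuses, is repelled by the walls of the Weyl chambers of a root system, and jumps between the chambers. A parameter $\beta>0$ sets the strength of both the repulsion and the jumps. For the root system $A_{N-1}$, the radial part of the process is Dyson's Brownian motion at inverse temperature $\beta$.

The transition density is expressed through the intertwining operator $V_\beta$ [3]. This operator maps the exponential function to the Dunkl kernel $E_\beta(x,y)$, whose average over the reflection group is the generalized Bessel function $J_\beta(x,y)$. Rösler proved that $V_\beta$ is positive [4]. Deleaval, Demni and Youssfi wrote its action on polynomials in terms of resolvents [5], and Jiang, Jing, Liu and Wang recently represented it by a random walk on the reflection group [6]. Asymptotics and bounds for $E_\beta$ at a fixed coupling are given in [7, 8].

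Less is known about the relation between different couplings. Andraus and Miyashita [9] studied the relaxation of scaled Dunkl processes and their limit as $\beta\to\infty$. They found that a larger coupling speeds up the relaxation when $\beta$ is large, although their estimate for general $\beta$ is not monotone. They also found that the $n$th term of the Dunkl kernel decays as $\beta^{-\lceil n/2\rceil}$, and conjectured that $\lfloor n/2\rfloor$ of the $n$ factors in the formula of [5] can be made independent of $\beta$.

A second relation appears at large rank. There, the suitably scaled logarithms of the orthogonal and unitary spherical integrals differ by a factor of two to leading order [10, 11]; see [12] for large-rank asymptotics at other multiplicities. At finite rank, two Bessel functions can be compared when one is a positive average of the other (a Sonine formula). However, Rösler and Voit showed that such a formula need not exist between two ordered multiplicity functions [13].

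In this paper, we ask whether the approach to strong coupling is monotone from the start, that is, for all $\beta>0$. We obtain three affirmative answers.

Our first result (Theorem 1) concerns fixed arguments. The symmetrized representing measures of $V_\beta$ decrease in the convex order as $\beta$ grows, so $J_\beta(x,y)$ is non-increasing. No Sonine formula is needed.

Our second and main result (Theorem 3) concerns arguments which grow with $\beta$. The function $\beta^{-1}\log J_\beta(\beta x,y)$ is non-decreasing, and its increments are bounded by those of an explicit function of $\beta$ alone. Both bounds are optimal. For equal multiplicities, every $J_\beta$ is therefore enclosed between two constant multiples of a power of Harish-Chandra's formula. In particular, the large-rank factor of two becomes a pair of inequalities valid for all $N$ and all real symmetric matrices (Corollary 5). For $N=2$, these are inequalities of Yang and Chu [14] for the Bessel function $I_0$. To our knowledge, they are new for $N\ge3$.

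Our third result (Theorem 6) concerns polynomials and the approach to the steady state. For a compactly supported initial distribution, a larger coupling never increases the $\chi^2$ distance to the steady state, at any time. The same calculation gives the exact order of decay of $V_\beta p$ for every homogeneous polynomial $p$, and a precise form of the conjecture in [9].

Section II fixes the notation. In Sec. III we state the results and illustrate them in one dimension. Section IV contains the proofs, and Sec. V lists some open problems. An asymptotic formula needed for Theorem 3 is derived in the Appendix.

## II. Dunkl processes, the intertwining operator and the generalized Bessel function

We follow the conventions of [9]. The facts recalled in this section can be found in [2, 15].

Let $R\subset\mathbb R^N$ be a reduced root system with positive subsystem $R_+$, reflections $\sigma_\alpha$ and reflection group $W$. Let $C=\{x:\alpha\cdot x>0\text{ for all }\alpha\in R_+\}$ be the open Weyl chamber. We fix a $W$-invariant function $\kappa:R\to(0,\infty)$ and use the multiplicities $\beta\kappa(\alpha)/2$, with $\beta>0$. The Dunkl operators are
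$$T_i=\frac{\partial}{\partial x_i}+\frac\beta2\sum_{\alpha\in R_+}\kappa(\alpha)\,\alpha_i\,\frac{1-\sigma_\alpha}{\alpha\cdot x}.$$
We set
$$\gamma=\sum_{\alpha\in R_+}\kappa(\alpha),\qquad \ell(x)=\sum_{\alpha\in R_+}\kappa(\alpha)\log|\alpha\cdot x|,\qquad L=\frac12\sum_{\alpha\in R_+}\kappa(\alpha)(1-\sigma_\alpha).$$
The element $L$ is central in the group algebra of $W$, and
$$\sum_i x_iT_i=x\cdot\nabla+\beta L. \tag{1}$$
On smooth $W$-invariant functions, and away from the walls, the Dunkl Laplacian is
$$\Delta_\beta:=\sum_iT_i^2=\Delta+\beta\,\nabla\ell\cdot\nabla. \tag{2}$$

The intertwining operator $V_\beta$ is the linear map on polynomials which preserves the degree of homogeneity and satisfies $V_\beta1=1$ and $T_iV_\beta=V_\beta\,\partial/\partial x_i$. By Rösler's theorem [4], $V_\beta f(x)$ is the integral of $f$ against a probability measure on the convex hull of the orbit $Wx$. This defines $V_\beta$ on continuous functions. We write
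$$V_\beta^Wf(x)=\frac1{|W|}\sum_{\rho\in W}(V_\beta f)(\rho x),\qquad E_\beta(x,y)=V_\beta\, e^{x\cdot y},\qquad J_\beta(x,y)=V^W_\beta e^{x\cdot y}.$$
Both kernels are analytic and symmetric in $x$ and $y$, and a scalar factor can be moved from one argument to the other. We have $T_iE_\beta=y_iE_\beta$. The function $J_\beta$ is $W$-invariant in each argument, and
$$\Delta_\beta J_\beta(\cdot,y)=|y|^2J_\beta(\cdot,y),\qquad 0<E_\beta(x,y),\,J_\beta(x,y)\le \exp\Big(\max_{\rho\in W}x\cdot\rho y\Big). \tag{3}$$
Being a Laplace transform of a positive measure, $J_\beta$ is log-convex in each argument.

The Dunkl process $X_t$ has the generator $\Delta_\beta/2$, and its norm $|X_t|$ is a Bessel process. Put $w_\beta=e^{\beta\ell}$ and $c_\beta=\int_{\mathbb R^N} e^{-|x|^2/2}w_\beta(x)\,dx$. The transition density is
$$p_\beta(t,y|x)=\frac{w_\beta(y/\sqrt t)}{c_\beta\,t^{N/2}}\,e^{-(|x|^2+|y|^2)/2t}\,E_\beta(x,y/t). \tag{4}$$
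The scaled process $X_t/\sqrt{\beta t}$ has the steady-state density
$$f^{\rm st}_\beta(Y)=\frac1{z_\beta}e^{-\beta|Y|^2/2}w_\beta(Y),\qquad z_\beta=c_\beta\,\beta^{-(N+\beta\gamma)/2}.$$
If $X_0$ has the distribution $\mu$, the density of the scaled process at time $t$ is
$$f_\beta(t,Y)=f^{\rm st}_\beta(Y)\int e^{-|x|^2/2t}E_\beta\big(x/\sqrt t,\sqrt\beta\,Y\big)\,\mu(dx). \tag{5}$$
We will use the partition function of one chamber, normalized by that of a free Gaussian:
$$Z_\beta:=\Big(\frac{\beta}{2\pi}\Big)^{N/2}\frac{z_\beta}{|W|}=\frac{c_\beta}{(2\pi)^{N/2}\,\beta^{\beta\gamma/2}\,|W|},\qquad \zeta_\beta:=\frac1\beta\log Z_\beta. \tag{6}$$

We assume that $R$ spans $\mathbb R^N$. Additional directions orthogonal to $R$ only multiply $E_\beta$ and $J_\beta$ by $e^{x_\perp\cdot y_\perp}$ and leave $Z_\beta$ unchanged. Theorems 1 and 3 therefore also hold for $A_{N-1}$ in its usual realization in $\mathbb R^N$.

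## III. Monotonicity properties

Throughout this section, $R$ and $\kappa$ are fixed and only $\beta$ varies.

### A. Fixed arguments

**Theorem 1.** *Let $x\in\mathbb R^N$, let $f:\mathbb R^N\to\mathbb R$ be convex, and let $0<\beta<\beta'$. Then*
$$V^W_{\beta'}f(x)\le V^W_\beta f(x).$$
*In particular, $J_{\beta'}(x,y)\le J_\beta(x,y)$ for all $x,y\in\mathbb R^N$.*

The theorem rests on the following representation, which is due to Jiang, Jing, Liu and Wang [6]. We rescale their time variable so that a single walk serves all values of $\beta$. Let $(g_s)_{s\ge0}$ be the Markov chain on $W$ which jumps from $\rho$ to $\sigma_\alpha\rho$ at rate $\kappa(\alpha)/2$ for each $\alpha\in R_+$. Define the random matrix
$$M_\beta=\frac1\beta\int_0^\infty e^{-s/\beta}\,g_s\,ds .$$

**Lemma 2** ([6]). *For continuous $f$ and $\rho\in W$, we have $(V_\beta f)(\rho x)=\mathbb E[f(M_\beta x)\mid g_0=\rho]$.*

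*Remark.* The symmetrization cannot be dropped from Theorem 1. For irreducible $R$, one has $V_\beta(x\cdot y)=x\cdot y/(1+\beta\gamma/N)$ [9], which increases with $\beta$ when $x\cdot y<0$. If $f$ is $W$-invariant, however, then $V^W_\beta f=V_\beta f$.

In one dimension we take $R=\{\pm1\}$ and $\kappa=1$. Then $V_\beta^Wf(x)$ is the average of $f(x\xi)$ against the density proportional to $(1-\xi^2)^{\beta/2-1}$ on $(-1,1)$. This density concentrates at the origin as $\beta$ grows, in agreement with the theorem. In type $A$, the case $\beta=1$, $\beta'=2$ can also be seen directly, by taking the real part of a random unitary conjugate of a diagonal matrix. That argument is not available without a matrix model.

### B. Arguments which grow with the coupling

If the starting point of the process is scaled by $\sqrt\beta$, like the end point, then the relevant quantity is
$$S_\beta(x,y):=\frac1\beta\log J_\beta(\beta x,y).$$
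In this scaling the direction of monotonicity is reversed, and the change can be bounded from both sides.

**Theorem 3.** *For all $x,y\in\mathbb R^N$ and $0<\beta<\beta'$,*
$$0\le S_{\beta'}(x,y)-S_\beta(x,y)\le\zeta_{\beta'}-\zeta_\beta. \tag{7}$$
*Both bounds are optimal. The first is attained at $x=0$, and the second is approached at $(rx,y)$ as $r\to\infty$, for any $x,y\in C$. In addition, $\big(E_\beta(\beta x,y)/\sqrt{|W|}\big)^{1/\beta}$ is non-decreasing in $\beta$ for all $x,y\in\mathbb R^N$.*

The lower bound comes from a time-ordered version of the fact that $L^p$ norms on a probability space increase with $p$.

**Lemma 4.** *Let $H(s)$, $0\le s\le T$, be a continuous family of real symmetric matrices with non-negative off-diagonal entries. Let $a$ and $b$ be Euclidean unit vectors with non-negative entries. For $\beta>0$, let $v$ solve*
$$v'(s)=-\beta H(s)v(s),\qquad v(T)=b,$$
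*and put $G(\beta)=a\cdot v(0)$. Then $G(\beta)^{1/\beta}$ is non-decreasing.*

This lemma is a finite-time counterpart of the theorem of Liu, Lou, Peng and Zhou that the principal eigenvalue of a time-periodic parabolic operator is monotone in the frequency [16]; see [17] for matrices. We borrow from these works the idea of testing the equation against the ratio of its forward and backward solutions.

*Remark.* Let $\hat p_\beta(t,y|x)=\sum_\rho p_\beta(t,y|\rho x)$ be the transition density of the radial process. For $y\in C$, Eqs. (4) and (6) give
$$\Big[(2\pi t)^{N/2}\,\hat p_\beta\big(t,\sqrt\beta\,y\,\big|\sqrt\beta\,x\big)\Big]^{1/\beta}=\exp\Big[\ell\Big(\frac y{\sqrt t}\Big)-\frac{|x|^2+|y|^2}{2t}+S_\beta\Big(x,\frac yt\Big)-\zeta_\beta\Big].$$
Theorem 3 says that this quantity is non-increasing in $\beta$, while its ratio to its value at $x=0$ is non-decreasing.

When $\kappa\equiv1$, the coupling $\beta=2$ is solvable, and we can use it as a reference. Define
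$$K(x,y)=\frac{\sum_{\rho\in W}\det(\rho)\,e^{2\rho x\cdot y}}{\prod_{\alpha\in R_+}(\alpha\cdot x)(\alpha\cdot y)},$$
extended to the walls by continuity. For real symmetric $N\times N$ matrices $A$ and $B$, define the spherical integrals
$$I_O(A,B)=\int_{O(N)}e^{\operatorname{Tr}(AOBO^T)}\,dO,\qquad I_U(A,B)=\int_{U(N)}e^{\operatorname{Tr}(AUBU^*)}\,dU,$$
with respect to the Haar probability measures.

**Corollary 5.** *(a) If $\kappa\equiv1$, then for every $\beta>0$ and all $x,y\in\mathbb R^N$, the ratio $J_\beta(\beta x,y)/K(x,y)^{\beta/2}$ lies between $Z_\beta$ and $Z_2^{\beta/2}$.*

*(b) For all real symmetric $N\times N$ matrices $A$ and $B$,*
$$I_O(A,B)^2\le I_U(2A,B)\le\pi^{(N-1)/2}\,\Gamma\Big(\frac{N+1}2\Big)\,I_O(A,B)^2. \tag{8}$$

*The constants in both parts are optimal.*

The logarithm of the constant in (8) is $O(N\log N)$, while the asymptotics in [10, 11] concern the scale $N^2$. Thus (8) recovers the factor of two found there, with an explicit error and with no assumption on the spectra.

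In one dimension, writing $z=xy>0$ and denoting the modified Bessel function by $I_\nu$, we have
$$J_\beta(x,y)=\Gamma\Big(\frac{\beta+1}2\Big)\Big(\frac2z\Big)^{(\beta-1)/2}I_{(\beta-1)/2}(z),\qquad Z_\beta=\frac{(2/\beta)^{\beta/2}}{2\sqrt\pi}\,\Gamma\Big(\frac{\beta+1}2\Big).$$
For $\beta=1$ and $\beta'=2$, Eq. (7) becomes
$$I_0(z)^2\le\frac{\sinh 2z}{2z}\le\frac\pi2\,I_0(z)^2,$$
which are the bounds of [14].

### C. Polynomials and the approach to the steady state

A function $h$ on $(0,\infty)$ is *completely monotone* if $(-1)^jh^{(j)}\ge0$ for all $j\ge0$. We measure the distance to the steady state by
$$\chi^2_\beta(t)=\int_{\mathbb R^N}\Big(\frac{f_\beta(t,Y)}{f^{\rm st}_\beta(Y)}-1\Big)^2f^{\rm st}_\beta(Y)\,dY .$$
For a non-zero homogeneous polynomial $p$, let $m(p)$ be the largest $l\ge0$ such that
$$q_1(\nabla)\cdots q_l(\nabla)\,p\ne0$$
for some homogeneous $W$-invariant polynomials $q_1,\dots,q_l$ of positive degree.

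**Theorem 6.** *(a) For every compactly supported initial distribution $\mu$ and every $t>0$, the function $\beta\mapsto\chi^2_\beta(t)$ is completely monotone.*

*(b) For every non-zero real homogeneous polynomial $p$ of degree $n$, the polynomial $\beta^{\,n-m(p)}\,V_\beta p$ has a non-zero limit as $\beta\to\infty$.*

Both parts follow from one formula. On $(\mathbb R^N)^{\otimes n}$ with its Euclidean inner product, let $L_j$ denote the action of $L$ on the first $j$ factors:
$$L_j=\frac12\sum_{\alpha\in R_+}\kappa(\alpha)\big(1-\sigma_\alpha^{\otimes j}\otimes1^{\otimes(n-j)}\big).$$

**Lemma 7.** *The operators $L_1,\dots,L_n$ are symmetric, positive semidefinite and mutually commuting. If $p(x)=\langle x^{\otimes n},P\rangle$ with a symmetric tensor $P$, then*
$$V_\beta p(x)=\Big\langle x^{\otimes n},\ \prod_{j=1}^n\Big(1+\frac\beta jL_j\Big)^{-1}P\Big\rangle. \tag{9}$$

*Remark.* Equation (9) is the resolvent formula of [5], written on a space where all of its factors can be diagonalized at once. On a joint eigenspace, the $j$th factor is independent of $\beta$ exactly when $L_j$ vanishes. We will show that $m(p)$ is the largest number of such factors among the components of $P$.

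There are no linear invariants, so $m(p)\le\lfloor n/2\rfloor$. Taking $q_i=|x|^2$ shows that equality holds for $p=(x\cdot y)^n$ with $y\neq0$. This is the sense in which the conjecture of [9] holds. The fastest rate, $\beta^{-n}$, occurs exactly when $p$ is annihilated by $q(\nabla)$ for every homogeneous invariant $q$ of positive degree.

In one dimension, $L_j$ equals $1$ for odd $j$ and $0$ for even $j$. Then (9) is the familiar formula
$$V_\beta x^n=x^n\prod_{j\le n,\ j\text{ odd}}\frac j{j+\beta}.$$
Intermediate rates appear in two dimensions. For the dihedral group of order $2d$, with the $x_1$-axis as one of its mirrors, the polynomial $p=\operatorname{Re}(x_1+\mathrm ix_2)^n$ has $m(p)=\lfloor n/d\rfloor$.

## IV. Proofs of the theorems and lemmas

In each subsection we prove the lemma first and then the theorem which depends on it.

### A. Proofs of Theorem 1 and Lemma 2

We include the short proof of Lemma 2 from [6], because its first step is used again below. We let $L$ act on functions on $W$ through $(\sigma_\alpha F)(\rho)=F(\sigma_\alpha\rho)$. Then $-L$ is a symmetric matrix, and it is the generator of $(g_s)$.

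*Proof of Lemma 2.* Fix $x$ and $y$, and put $\varphi(\rho)=\rho x\cdot y$ and $F(r,\rho)=E_\beta(r\rho x,y)$. Equation (1) and the relation $T_iE_\beta=y_iE_\beta$ give
$$r\,\partial_rF=(r\varphi-\beta L)F,\qquad F(0,\cdot)=1. \tag{10}$$
Hence $h(s,\rho)=F(e^{-s/\beta},\rho)$ satisfies $\partial_sh-Lh+\beta^{-1}e^{-s/\beta}\varphi h=0$. It follows that
$$h(s,g_s)\exp\Big(\frac1\beta\int_0^se^{-r/\beta}\varphi(g_r)\,dr\Big)$$
is a bounded martingale. Since $h(s,\cdot)\to1$ as $s\to\infty$, we obtain
$$E_\beta(\rho x,y)=\mathbb E\big[e^{M_\beta x\cdot y}\,\big|\,g_0=\rho\big].$$
A compactly supported measure is determined by its Laplace transform, so the lemma follows. ∎

*Proof of Theorem 1.* Let $g_0$ be uniform on $W$. Then the walk is stationary, and Lemma 2 gives $V_\beta^Wf(x)=\mathbb Ef(M_\beta x)$ for every $\beta$.

We use the self-decomposability of the exponential distribution (see, e.g., [18]). Put $e_\beta(s)=\beta^{-1}e^{-s/\beta}$ for $s\ge0$, let $\theta=\beta/\beta'$, and define the probability measure $\nu=\theta\delta_0+(1-\theta)e_{\beta'}(s)\,ds$. The identity of Laplace transforms
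$$\frac1{1+\beta'\lambda}=\frac1{1+\beta\lambda}\Big(\theta+\frac{1-\theta}{1+\beta'\lambda}\Big)$$
shows that $e_{\beta'}=e_\beta*\nu$. Therefore, for every path of the walk,
$$M_{\beta'}=\int M_\beta^{(r)}\,\nu(dr),\qquad M_\beta^{(r)}:=\int_0^\infty e_\beta(s)\,g_{r+s}\,ds .$$
By stationarity, each $M_\beta^{(r)}$ has the law of $M_\beta$. Jensen's inequality now gives
$$\mathbb Ef(M_{\beta'}x)\le\int\mathbb Ef\big(M^{(r)}_\beta x\big)\,\nu(dr)=\mathbb Ef(M_\beta x).$$
The statement about $J_\beta$ is the case $f(x)=e^{x\cdot y}$. ∎

### B. Proofs of Theorem 3, Lemma 4 and Corollary 5

*Proof of Lemma 4.* By continuity in $a$ and $b$, we may assume that all their entries are positive. Let $u$ solve $u'=\beta Hu$ with $u(0)=a$. Because the off-diagonal entries of $H$ are non-negative, all entries of $u$ and $v$ are positive on $[0,T]$.

Since $H$ is symmetric, $u(s)\cdot v(s)$ does not depend on $s$, and it equals $G=G(\beta)$. For the same reason, $(v\cdot\partial_\beta u)'=v\cdot Hu$. We integrate this relation, using $\partial_\beta u(0)=0$ and $G=b\cdot u(T)$, and obtain
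$$\frac{dG}{d\beta}=\int_0^Tv\cdot Hu\,ds. \tag{11}$$

Put $r_i=u_i/v_i$ and $\Phi(s)=\sum_iu_iv_i\log r_i$. Differentiating, and then symmetrizing in $i$ and $j$, we find
$$\begin{aligned}\Phi'&=2\beta\,v\cdot Hu+\beta\sum_{i,j}H_{ij}\,(v_iu_j-u_iv_j)\log r_i\\&=2\beta\,v\cdot Hu-\frac\beta2\sum_{i\ne j}H_{ij}\,v_iv_j\,(r_i-r_j)(\log r_i-\log r_j)\ \le\ 2\beta\,v\cdot Hu .\end{aligned} \tag{12}$$

At each time, the numbers $u_iv_i/G$ form a probability vector. The concavity of the logarithm gives
$$\Phi(0)\le G\log\frac{|a|^2}G=-G\log G,\qquad-\Phi(T)\le G\log\frac{|b|^2}G=-G\log G .$$
Combining these bounds with (11) and (12) yields
$$2\beta\,\frac{dG}{d\beta}\ge\Phi(T)-\Phi(0)\ge2G\log G .$$
This says that the derivative of $\beta^{-1}\log G(\beta)$ is non-negative. ∎

For the upper bound in (7) we need the following asymptotic formula, which is proved in the Appendix. For $y\in C$,
$$\lim_{r\to\infty}\Big[S_\beta(rx,y)-r\,x\cdot y+\frac\gamma2\log r\Big]=\zeta_\beta-\frac{\ell(x)+\ell(y)}2, \tag{13}$$
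uniformly for $x$ in compact subsets of $C$.

*Proof of Theorem 3.* We begin with the lower bound. With $\varphi(\rho)=\rho x\cdot y$, Lemma 2 gives
$$E_\beta(\beta\rho x,y)=\lim_{T\to\infty}\mathbb E\Big[\exp\Big(\beta\int_0^Te^{-s}\varphi(g_{\beta s})\,ds\Big)\,\Big|\,g_0=\rho\Big]. \tag{14}$$
Let $H(s)=e^{-s}\operatorname{diag}(\varphi)-L$. This matrix is symmetric, has non-negative off-diagonal entries, and does not depend on $\beta$. Let $b$ be the vector whose entries all equal $|W|^{-1/2}$, and let $v$ be as in Lemma 4. By the Feynman–Kac formula, the expectation in (14) equals $\sqrt{|W|}\,v_\rho(0)$.

If $a=b$, then $G(\beta)\to J_\beta(\beta x,y)$ as $T\to\infty$. If $a$ is the coordinate vector of the identity of $W$, then $G(\beta)\to E_\beta(\beta x,y)/\sqrt{|W|}$. Monotonicity is preserved under pointwise limits. Lemma 4 therefore proves both the lower bound in (7) and the last assertion of the theorem.

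We turn to the upper bound. By continuity and $W$-invariance, we may assume that $y\in C$. Write
$$S=S_{\beta'}(\cdot,y),\qquad D=S-S_\beta(\cdot,y),\qquad\psi=e^{\beta S}=J_\beta(\beta\,\cdot,y)\,e^{\beta D}.$$
These functions are smooth and $W$-invariant. Equations (2) and (3) at the coupling $\beta'$ give
$$\frac1{\beta'}\Delta S+|\nabla S|^2+\nabla\ell\cdot\nabla S=|y|^2$$
away from the walls. Since $S$ is convex, $\Delta S\ge0$. Applying (2) at the coupling $\beta$, we obtain
$$\Delta_\beta\psi=\beta^2\Big[|y|^2+\Big(\frac1\beta-\frac1{\beta'}\Big)\Delta S\Big]\psi\ \ge\ \beta^2|y|^2\psi. \tag{15}$$
By continuity, this also holds on the walls.

Consider the Dunkl process with coupling $\beta$ started at $x$. By (15) and Dynkin's formula, $e^{-t\beta^2|y|^2/2}\psi(X_t)$ is a submartingale when stopped at the exit from any ball centered at the origin. We have $\psi(z)\le e^{\beta|y||z|}$ by (3), and the maximum of a Bessel process on $[0,t]$ has all exponential moments. We can thus let the radius of the ball tend to infinity, which gives
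$$\psi(x)\le e^{-t\beta^2|y|^2/2}\int_{\mathbb R^N}p_\beta(t,z|x)\,\psi(z)\,dz. \tag{16}$$
The function $J_\beta(\beta\,\cdot,y)$ satisfies $\Delta_\beta J_\beta(\beta\,\cdot,y)=\beta^2|y|^2J_\beta(\beta\,\cdot,y)$, so the same argument gives
$$J_\beta(\beta x,y)=e^{-t\beta^2|y|^2/2}\int_{\mathbb R^N}p_\beta(t,z|x)\,J_\beta(\beta z,y)\,dz. \tag{17}$$

We now let $t\to\infty$ in (16). Put $d(\xi)=\min_{\rho\in W}|\xi-\beta\rho y|$, and choose $\delta>0$ so that the closed ball of radius $\delta$ around $\beta y$ lies in $C$. Split the right-hand side of (16) into an inner part $\mathcal I_{\rm i}$, where $d(z/t)\le\delta$, and an outer part $\mathcal I_{\rm o}$, where $d(z/t)>\delta$.

By (13) at the two couplings and the $W$-invariance of $D$, we have $D(z)=\zeta_{\beta'}-\zeta_\beta+o(1)$ uniformly in the inner region. Together with (17), this yields
$$\limsup_{t\to\infty}\mathcal I_{\rm i}\le e^{\beta(\zeta_{\beta'}-\zeta_\beta)}\,J_\beta(\beta x,y).$$

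In the outer part we substitute $z=t\xi$. By (3), we have $\psi(t\xi)\le\exp(\beta t\max_\rho\xi\cdot\rho y)$ and $E_\beta(x,\xi)\le e^{|x||\xi|}$. Inserting (4) and completing the square, we obtain
$$\mathcal I_{\rm o}\le\frac{t^{(N+\beta\gamma)/2}}{c_\beta}\int_{d(\xi)>\delta}w_\beta(\xi)\,e^{|x||\xi|}\,e^{-t\,d(\xi)^2/2}\,d\xi .$$
For $t\ge1$, the integral is at most $e^{-(t-1)\delta^2/2}$ times its finite value at $t=1$. Hence $\mathcal I_{\rm o}\to0$.

Dividing (16) by $J_\beta(\beta x,y)$, we conclude that $D(x)\le\zeta_{\beta'}-\zeta_\beta$. Finally, the optimality statements follow from $S_\beta(0,y)=0$ and from (13). ∎

*Proof of Corollary 5.* For $\kappa\equiv1$, Harish-Chandra's formula [19], which extends to all finite reflection groups [20], reads $J_2(2x,y)=Z_2K(x,y)$ in our notation. Thus $S_2=\zeta_2+\frac12\log K$. By Theorem 3, $S_\beta-\frac12\log K$ lies between $\zeta_2$ and $\zeta_\beta$, and neither bound can be improved. This is (a).

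For (b), the case $N=1$ is trivial, so let $N\ge2$. Take $R=\{e_i-e_j:i\ne j\}$ and $\kappa\equiv1$, and let $x$ and $y$ be the vectors of eigenvalues of $A$ and $B$. Then $I_O(A,B)=J_1(x,y)$ and $I_U(2A,B)=J_2(2x,y)$ [21]. Theorem 3 gives the optimal bounds
$$1\le \frac{I_U(2A,B)}{I_O(A,B)^2}\le \frac{Z_2}{Z_1^2}.$$
Here $|W|=N!$ and $\gamma=N(N-1)/2$, and Mehta's integral [21] is
$$c_\beta=(2\pi)^{N/2}\prod_{j=1}^N\frac{\Gamma(1+j\beta/2)}{\Gamma(1+\beta/2)}.$$
Using the duplication formula $j!=2^j\,\Gamma(\frac{j+1}2)\Gamma(1+\frac j2)/\sqrt\pi$, we obtain
$$\frac{Z_2}{Z_1^2}=\prod_{j=1}^N\frac{j\cdot j!\;\Gamma(3/2)^2}{2^{j-1}\,\Gamma(1+j/2)^2}=\prod_{j=1}^N\frac{\sqrt\pi\,\Gamma(\frac{j+1}2)}{\Gamma(\frac j2)}=\pi^{(N-1)/2}\,\Gamma\Big(\frac{N+1}2\Big).$$
This proves (8). ∎

### C. Proofs of Theorem 6 and Lemma 7

*Proof of Lemma 7.* Each $\sigma_\alpha^{\otimes j}\otimes1$ is a symmetric involution, so $L_j$ is a positive combination of orthogonal projections. In particular, it is positive semidefinite, and its kernel consists of the tensors which are $W$-invariant in the first $j$ factors. Since $L$ is central, $L_i$ commutes with $\rho^{\otimes j}\otimes1$ for all $\rho\in W$ and $j\ge i$. Hence it commutes with $L_j$.

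Expand the solution of (10) as $F=\sum_nr^nF_n$. Then $F_0=1$ and $(n+\beta L)F_n=\varphi F_{n-1}$ for $n\ge1$. For any tensor $Q$, the operator $L$ maps the function $\rho\mapsto\langle(\rho x)^{\otimes n},Q\rangle$ to $\rho\mapsto\langle(\rho x)^{\otimes n},L_nQ\rangle$. By induction on $n$,
$$F_n(\rho)=\Big\langle(\rho x)^{\otimes n},\ \prod_{j=1}^n(j+\beta L_j)^{-1}y^{\otimes n}\Big\rangle .$$
At the identity of $W$, we have $F_n=V_\beta(x\cdot y)^n/n!$. This proves (9) for $P=y^{\otimes n}$, and these tensors span the symmetric tensors. ∎

*Proof of Theorem 6.* Decompose a symmetric tensor $P$ orthogonally as $P=\sum_\lambda P_\lambda$, where $\lambda=(\lambda_1,\dots,\lambda_n)$ and $L_jP_\lambda=\lambda_jP_\lambda$. All $\lambda_j$ are non-negative, and the decomposition does not depend on $\beta$. We have
$$\Big\langle P,\prod_{j=1}^n\Big(1+\frac\beta jL_j\Big)^{-1}P\Big\rangle=\sum_\lambda|P_\lambda|^2\prod_{j=1}^n\frac j{j+\beta\lambda_j}. \tag{18}$$
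This is a completely monotone function of $\beta$, because that class is closed under sums and products.

For (a), we use Dunkl's identity [3, 15]
$$\frac1{c_\beta}\int E_\beta(x,z)E_\beta(x',z)\,e^{-|z|^2/2}w_\beta(z)\,dz=e^{(|x|^2+|x'|^2)/2}E_\beta(x,x').$$
Put $P_n=\int x^{\otimes n}\mu(dx)$. Then (5) and (9) give
$$\chi^2_\beta(t)=\iint E_\beta(x,x'/t)\,\mu(dx)\mu(dx')-1=\sum_{n\ge1}\frac1{n!\,t^n}\Big\langle P_n,\prod_{j=1}^n\Big(1+\frac\beta jL_j\Big)^{-1}P_n\Big\rangle .$$
The series converges because $\mu$ has compact support. Each term is completely monotone by (18), and so is the sum.

For (b), let $P$ be the symmetric tensor of $p$. Let $m$ be the largest number of zero entries of a vector $\lambda$ with $P_\lambda\ne0$. By (9), $\beta^{n-m}V_\beta p(x)$ converges to $\langle x^{\otimes n},P_\infty\rangle$. Here $P_\infty$ is a linear combination, with positive coefficients, of those $P_\lambda$ for which $\lambda$ has exactly $m$ zeros. Thus $\langle P,P_\infty\rangle>0$. Since $P$ is symmetric, the symmetrization of $P_\infty$ is non-zero, and so is the limit polynomial.

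It remains to show that $m=m(p)$. Let $\mathrm{Inv}_j$ be the space of $W$-invariant tensors of order $j$. For $0=j_0<j_1<\dots<j_l\le n$, the description of $\ker L_j$ in the proof of Lemma 7 gives, by induction on $l$,
$$\bigcap_{i=1}^l\ker L_{j_i}=\mathrm{Inv}_{j_1-j_0}\otimes\cdots\otimes\mathrm{Inv}_{j_l-j_{l-1}}\otimes(\mathbb R^N)^{\otimes(n-j_l)}. \tag{19}$$
We have $m\ge l$ if and only if $P$ is not orthogonal to at least one of these spaces.

As $Q$ ranges over the space (19), the polynomials $q(x)=\langle x^{\otimes n},Q\rangle$ range over the span of the products $q_0q_1\cdots q_l$. Here $q_0$ is any homogeneous polynomial of degree $n-j_l$, and $q_i$ is a homogeneous invariant of degree $j_i-j_{i-1}$ for $i\ge1$. Moreover, $q(\nabla)p=n!\,\langle Q,P\rangle$.

Finally, a homogeneous polynomial is non-zero exactly when some $q_0(\nabla)$ of the same degree does not annihilate it. It follows that $m\ge l$ if and only if $q_1(\nabla)\cdots q_l(\nabla)p\ne0$ for some homogeneous invariants of positive degree. Therefore $m=m(p)$. ∎

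## V. Concluding remarks and open problems

The three results use different properties of the same random walk on $W$. Theorem 1 uses its stationarity, the lower bound in Theorem 3 uses its reversibility, and Theorem 6 uses the fact that its generator is central. The upper bound in Theorem 3 uses the Dunkl process itself, and this is how the partition function of the steady state enters.

We have only compared proportional multiplicity functions, because these correspond to changing the speed of the walk. For irreducible root systems with two orbits of roots, we do not know whether Theorem 1 holds for each multiplicity separately.

Applying Theorem 6(a) to the uniform distribution on an orbit shows that $J_\beta(x,x)$ is completely monotone in $\beta$. For general $x$ and $y$, Theorem 1 gives only the sign of the first derivative. In one dimension, the power series of $J_\beta(x,y)$ shows that it is always completely monotone, and it would be interesting to decide this in higher rank. It is also natural to look for an analogue of Theorem 3 for Heckman–Opdam functions and Jack polynomials. Our proof does not carry over directly, since it relies on the symmetry of the matrices in Lemma 4.

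## Appendix: Asymptotics inside a Weyl chamber

We prove (13). Rösler and de Jeu [7] showed that, for $x,y\in C$,
$$\lim_{r\to\infty}r^{\beta\gamma/2}e^{-r\,x\cdot y}E_\beta(rx,y)=\frac{c_\beta}{(2\pi)^{N/2}\sqrt{w_\beta(x)w_\beta(y)}}. \tag{A1}$$
We first check that the other terms of $J_\beta$ are negligible. With $F$ as in (10), put
$$h(r)=\sum_{\rho\ne1}F(r,\rho),\qquad\varphi_*=\max_{\rho\ne1}\rho x\cdot y .$$
Because $x$ and $y$ lie in the same open chamber, $\varphi_*<x\cdot y$. The values of $LF$ sum to zero over $W$, and $(LF)(r,1)\le\frac\gamma2F(r,1)$. Summing (10) over $\rho\ne1$ therefore gives
$$h'(r)\le\varphi_*h(r)+\frac{\beta\gamma}{2r}F(r,1).$$
Consequently, for $r\ge1$,
$$h(r)\le e^{\varphi_*(r-1)}h(1)+\frac{\beta\gamma}2\int_1^re^{\varphi_*(r-s)}F(s,1)\,\frac{ds}s .$$
By (A1), $F(s,1)$ lies between two positive multiples of $s^{-\beta\gamma/2}e^{s\,x\cdot y}$ for $s\ge1$. Hence $h(r)=O(F(r,1)/r)$, and
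$$J_\beta(rx,y)\sim \frac{E_\beta(rx,y)}{|W|}\qquad(r\to\infty).$$

We replace $r$ by $\beta r$, take logarithms, and use (A1) and (6). This gives (13) for each $x\in C$. The expression in brackets in (13) is a convex function of $x$. Convex functions which converge pointwise to a finite limit on an open convex set converge uniformly on its compact subsets [22, Theorem 10.8], and this completes the proof.
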